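# Lossless Reductions from Communication Protocols to Truthful Mechanisms for Packing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study welfare maximization in binary packing problems in which each coordinate belongs to one player and may carry any non-negative value. The dimension may be exponential, so this class contains every finite downward-closed environment with unrestricted valuations. We prove that for these problems truthfulness in expectation costs only polynomial overhead in communication, at every approximation ratio. Suppose that a problem with $n$ players and at most $2^\ell$ maximal solutions has a randomized $\rho$-approximate protocol using $c$ bits. Then it has a truthful-in-expectation mechanism that obtains a $(1-\epsilon)/\rho$ fraction of the optimal welfare and exchanges $\mathrm{poly}(c,n,\ell,1/\epsilon)$ bits and values, both in expectation. Honest play is an exact ex post Nash equilibrium. The result concerns communication and does not bound running time. As an application, we determine the optimal ratio, with or without incentives, for multi-unit auctions with any fixed number of types of goods.

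**Key words.** algorithmic mechanism design, communication complexity, smoothed analysis, multi-unit auctions

## 1. Introduction

Can every good approximation algorithm be replaced by an equally good truthful mechanism? Dughmi and Roughgarden [11] gave the first general positive answer for multi-parameter problems. They showed that a binary packing problem of polynomial dimension with a fully polynomial-time approximation scheme (FPTAS) also has a truthful-in-expectation FPTAS. They presented this as a step toward a reduction that preserves an arbitrary approximation ratio.

Their two hypotheses exclude most auction problems. An auction typically has a coordinate for each pair of a bidder and a bundle, so its dimension is exponential, and it seldom has an FPTAS. For such problems the first obstacle is eliciting enough of the valuations, and the standard measure of efficiency is communication [17]. This leads to the following question.

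*For a packing problem of arbitrary dimension and an arbitrary approximation ratio, does a truthful mechanism need substantially more communication than a protocol with obedient players?*

We show that it does not.

**Main Result (Informal).** *Consider a binary packing problem in which each coordinate is owned by one player, the coefficients are arbitrary non-negative numbers, and solutions have polynomial-length names. If a randomized protocol achieves ratio $\rho$ with polynomial communication, then a truthful-in-expectation mechanism achieves ratio $(1+\epsilon)\rho$ with expected communication that is polynomial, also in $1/\epsilon$.*

We assume nothing about how the protocol works, and we need no relaxation with a known integrality gap. Hence for these problems no communication lower bound can separate truthful-in-expectation mechanisms from general protocols, beyond polynomial overhead and a factor $1+\epsilon$.

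The scope of the theorem has three limits. Local computation is free, as usual in communication complexity. The protocol must work for all coefficient vectors, so guarantees for subclasses such as submodular valuations do not transfer. Finally, the incentive guarantee is the usual one for interactive mechanisms: honest play is an ex post Nash equilibrium, and truth-telling is a dominant strategy in the induced direct mechanism.

### 1.1. Executive summary of results and techniques

The proof passes through an object that we call a *price cover*. A price system assigns each player a price for each outcome. A price cover is a family of such systems with two properties. Every instance with optimum at most 1 lies below some member of the family, and no member assigns total price more than $w$ to any outcome.

In section 3 we turn a cover of size $2^{\mathrm{poly}}$ into a mechanism with ratio close to $w$. The cover defines a convex relaxation whose solutions can be realized as lotteries. Solving this relaxation approximately takes little communication, but truthfulness calls for an exact optimum. We therefore split each player into polynomially many copies and perturb the values of the copies independently. As in [11], the perturbation is implemented as an actual bonus allocation. A smoothed analysis shows that almost all copies are integral at a near-optimal fractional solution. The remaining duality gap is then so small that only polynomially many outcomes can appear in an exact optimum, and the players list them.

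In section 4 we obtain a cover with $w$ close to $\rho$ from any randomized $\rho$-approximate protocol. A counting argument shows that either a small cover exists or the instances of small optimum shatter a large set, in a suitable sense. In the second case we interpolate among the shattering instances to build a hard input distribution, which contradicts the existence of the protocol.

Section 5 has two extensions. The first allows polynomially many coordinates to be shared by all players. The second treats multi-unit auctions with a fixed number $T$ of types of goods and arbitrary monotone valuations. With enough bidders, the optimal ratio there is

$$\left\lfloor \frac{1+\sqrt{4T+1}}{2}\right\rfloor,$$

up to a factor $1+\epsilon$, both for protocols and for truthful-in-expectation mechanisms. For example, it is 2 for two to five types of goods.

### 1.2. Comparison to previous work

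The closest results are those of Dughmi and Roughgarden [11] and of Lavi and Swamy [16]. The former needs an FPTAS and polynomial dimension. The latter needs an exactly solvable linear relaxation and achieves its integrality gap, which can be much worse than the best achievable ratio (see section 5.2). Elbassioni, Mehlhorn, and Ramezani [13] allow the relaxation to be solved approximately and obtain approximate truthfulness. For multi-unit auctions with one good, truthful approximation schemes are due to Dobzinski and Dughmi [9] and Vöcking [21]. All of these results also bound running time, which ours does not.

Known impossibility results concern other models. Chawla, Immorlica, and Lucier [7] rule out general reductions that make few oracle calls to the algorithm, and Dughmi and Vondrák [12] prove value-query lower bounds for submodular valuations. In the communication model there are separations for deterministic mechanisms with XOS bidders [2], for deterministic VCG-based mechanisms [20], and for mechanisms with dominant strategies in the interactive game itself [10, 19].

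Several ideas in our proof come from earlier work.

- Nisan and Segal [17] connected communication with personalized prices.
- The decomposition in Lemma 3.2 is the argument of [6, 16], and paying for a perturbation with a bonus lottery is from [11].
- Eliminating variables by reduced cost resembles core algorithms for random knapsack instances [4].
- Lemma 4.1 adapts the disambiguation argument of Alon, Hanneke, Holzman, and Moran [1] to a multi-valued notion of shattering related to that of [8].
- Lemma 4.2 uses the information-complexity method of Bar-Yossef, Jayram, Kumar, and Sivakumar [3]. Ezra et al. [14] used nearly equal valuations for a similar purpose in a specific auction.

## 2. Preliminaries

### 2.1. Binary packing problems

A *binary packing problem* has a publicly known feasible set $\mathcal S\subseteq\{0,1\}^d$ that is downward closed. After deleting useless coordinates, we may assume that $\mathcal S$ contains every unit vector. An *instance* is any vector $v\in\mathbb R_+^d$.

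The problem has *private coordinates* if $[d]$ is partitioned into sets $D_1,\dots,D_n$, one for each of $n\ge2$ players, and player $i$ alone knows and enjoys the coefficients in $D_i$. We assume this except in section 5.1. Write $y^{(i)}$ for the vector $y$ with its coordinates outside $D_i$ set to zero. The value of player $i$ for $y$ is $v_i(y)=v^Ty^{(i)}$.

Let $O$ be the set of maximal elements of $\mathcal S$, which we call *outcomes*, and let $\ell\ge1$ be an integer with $|O|\le2^\ell$. The optimal welfare is
$$\mathrm{OPT}(v)=\max_{o\in O}\sum_i v_i(o).$$

*Example 2.1 (auctions).* Take a coordinate for each bidder and each non-empty bundle. A feasible solution selects at most one bundle per bidder and respects the supply. With $m$ distinct items, $d$ is exponential in $m$, while $\ell=O(m\log n)$. A protocol for monotone valuations handles arbitrary coefficients as well: each bidder runs it with the monotone closure of its coefficients and then names its best sub-bundle.

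### 2.2. Communication and mechanism design basics

Players write messages on a shared blackboard and may use public and private coins. Coins may be real-valued, and local computation is free. The output is an element of $\mathcal S$ determined by the messages and the public coins.

Call an instance *normalized* if $1\le \mathrm{OPT}(v)\le2n$. A non-zero instance can be rescaled to a normalized one once each player has announced the binary exponent of its largest value. A *$\rho$-approximate protocol of cost $c$* always stops within $c\ge 1$ bits and has expected welfare at least $\mathrm{OPT}(v)/\rho$ on normalized instances.

This definition is insensitive to the usual variations, up to a factor $1-\epsilon$ in welfare. A protocol for bounded-precision inputs can be run on coefficients rounded down to multiples of $\epsilon/d$. A protocol of expected cost $c$ can be stopped after $c\rho/\epsilon$ bits.

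A *mechanism* also computes payments. In our mechanisms, players send bits and also *values* $v_i(o)$. If the coefficients are $b$-bit integers, a value takes $b+\lceil\log_2d\rceil$ bits. A mechanism is *truthful in expectation* if, on every instance, each player maximizes its expected value minus payment by playing honestly, provided the others do. A deviation may be adaptive and need not be consistent with any valuation. In particular no misreport is profitable, which is the definition used in [11].

As in [9, 11], we obtain truthfulness by maximizing expected welfare exactly over a set of lotteries that does not depend on $v$, called the *range*, and charging Vickrey–Clarke–Groves (VCG) payments.

### 2.3. Probabilistic tools

We use the inequalities of Chernoff, Hoeffding, and Pinsker, and the following two facts.

**Lemma 2.2.** *Let $Z_o=b_o+g_o$ for $o\in O$, where the $b_o$ are fixed reals and the $g_o$ are independent exponential variables of mean 1. For $t\ge0$ and an integer $m\ge1$, the probability that more than $m$ of the $Z_o$ lie within $t$ of their maximum is at most $(1-e^{-t})^m$.*

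*Proof.* Assume $|O|>m$. Condition on the set of indices of the $m$ largest variables and on the values of all the others, whose maximum we call $\theta$. The top $m$ variables are now independent, each conditioned to exceed $\theta$. By memorylessness, each is at most $\theta+t$ with probability at most $1-e^{-t}$. The event in question requires this of all $m$. ∎

**Lemma 2.3.** *Let $F:[-1,1]^m\to[0,1]$ be multilinear, let $\xi$ be uniform in $\{-1,1\}^m$, and let $q\ge2$ and $Y\ge\sqrt q$. Then*
$$\Pr\big[\,|F(\xi/Y)-F(0)|>2\sqrt q/Y\,\big]\le2^{-q}.$$

*Proof.* The hypercontractive inequality [18, Chapter 9] states that $\|f(\theta\xi)\|_q\le\|f(\xi)\|_2$ for multilinear $f$ and $0\le\theta\le1/\sqrt{q-1}$. Hence
$$\|F(\xi/Y)-F(0)\|_q\le\|F(\sqrt q\,\xi/Y)-F(0)\|_2\le\sqrt q/Y,$$
where the last step uses Parseval's identity. Apply Markov's inequality to the $q$th power. ∎

## 3. Price covers that yield truthful mechanisms

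### 3.1. Price covers

A *price system* is a tuple $p=(p_1,\dots,p_n)$ of functions $p_i:O\to[0,1]$. Its *width* is $\max_o\sum_ip_i(o)$. It *covers* $v$ if $v_i(o)\le p_i(o)$ for all $i$ and $o$. For $w\ge1$, a *$w$-cover* is a finite family $\mathcal P$ of price systems of width at most $w$ such that every $v$ with $\mathrm{OPT}(v)\le1$ is covered by some member of $\mathcal P$.

This section proves the following theorem.

**Theorem 3.1.** *Let $\mathcal P$ be a $w$-cover for a binary packing problem with private coordinates, and let $0<\epsilon<1$. There is a mechanism with the following properties:*

(a) *it is truthful in expectation and individually rational in expectation, and its payments are non-negative;*

(b) *its expected welfare is at least $(1-3\epsilon)\mathrm{OPT}(v)/w$ on every instance;*

(c) *on every instance, the expected number of bits and values sent is polynomial in $n$, $\ell$, $\log|\mathcal P|$, and $1/\epsilon$.*

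### 3.2. A first attempt

A *fractional point* is a tuple $x=(x_1,\dots,x_n)$ of distributions on $O$, which need not agree with each other. For functions $p_i:O\to\mathbb R$, write
$$\langle p,x\rangle=\sum_{i,o}p_i(o)x_i(o).$$
We use the same notation for valuations. The vector $\phi(x)=\sum_i\mathbf E_{o\sim x_i}[o^{(i)}]$ satisfies $v^T\phi(x)=\langle v,x\rangle$.

Set $L=1+\ln(2|\mathcal P|)$ and $\tau=\epsilon/L$, and define the *load*
$$\Phi(x)=\tau\ln\Big(e^{1/\tau}+\sum_{p\in\mathcal P}e^{\langle p,x\rangle/\tau}\Big).$$
Then
$$\max\{1,\max_p\langle p,x\rangle\}\le\Phi(x)\le\max\{1,\max_p\langle p,x\rangle\}+\epsilon\le2n.\tag{1}$$
The function $\Phi$ is convex, and its gradient lies in $\mathrm{conv}(\mathcal P\cup\{0\})$. Its second derivative in a direction $y$ is $1/\tau$ times the variance of $\langle p,y\rangle$ under a distribution on $\mathcal P\cup\{0\}$. With $\|y\|=\max_{p\in\mathcal P}|\langle p,y\rangle|$, this gives
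$$\Phi(x+y)\le\Phi(x)+\langle\nabla\Phi(x),y\rangle+\frac{\|y\|^2}{2\tau}.\tag{2}$$

**Lemma 3.2.** *For every fractional point $x$, we have $\phi(x)/\Phi(x)\in\mathrm{conv}(\mathcal S)$.*

*Proof.* Otherwise some $v\in\mathbb R^d$ has $v^T\phi(x)/\Phi(x)>\max_{y\in\mathcal S}v^Ty$. Replacing $v$ by its positive part does not decrease the left side. It leaves the right side unchanged, because $\mathcal S$ is downward closed. The resulting $v$ is non-zero, so we may scale it to have $\mathrm{OPT}(v)=1$. Some $p\in\mathcal P$ covers it, and then $v^T\phi(x)\le\langle p,x\rangle\le\Phi(x)$, a contradiction. ∎

It is tempting to maximize $\langle v,x\rangle/\Phi(x)$ and output a lottery with mean $\phi(x)/\Phi(x)$. This would be truthful and nearly $w$-approximate. However, the exact maximizer can have exponentially large support, and an approximate maximizer does not give exact truthfulness. We therefore change the range.

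### 3.3. The perturbed range

We use the parameters
$$G=\frac{2\ell}{\epsilon},\qquad \eta=\frac{\epsilon}{nG},\qquad \alpha=\frac{\eta\tau}{2n^2L},\qquad\delta=\frac{\alpha\eta}{6n},$$
$$U=\Big\lceil\frac{2n^2(\ell+n+2)}{\delta^2}\Big\rceil,\qquad B=UL+\ell,\qquad k=\Big\lceil\frac{6B}{\alpha}\Big\rceil,\qquad\delta_0=\frac{\eta}{2nk}.$$
These numbers and their reciprocals are polynomially bounded in $n,\ell,L,1/\epsilon$. They satisfy $\delta_0\le\delta\le\eta/2$.

Each player $i$ has $k$ *copies* $(i,r)$, $r\in[k]$. A *configuration* $z$ assigns an outcome $z_{ir}$ to each copy. A *fractional configuration* $X$ assigns a distribution $X_{ir}$ on $O$ to each copy. Its average $\bar X_i=\frac1k\sum_rX_{ir}$ is a fractional point, and we write $\Phi(X)$ for $\Phi(\bar X)$. A configuration is the special case in which every $X_{ir}$ is a point mass.

Using public coins, draw independent exponential variables $g_{ir}(o)$ of mean 1, one for each copy and outcome. Call this noise *admissible* if
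$$\frac1k\sum_{i,r}\max_og_{ir}(o)\le nG.$$
Each maximum has expectation at most $1+\ell\ln2\le2\ell$. By Markov's inequality, the noise is admissible with probability at least $1-\epsilon$.

Fix admissible noise. For a configuration $z$, let
$$\beta(z)=\frac{(1-\epsilon)\eta}{k\,\Phi(z)}\sum_{i,r}g_{ir}(z_{ir})\ \in[0,\epsilon].$$
For $a=(a_1,\dots,a_n)\in O^n$, define the lottery $D(z,a)$ as follows.

1. With probability $1-\epsilon$, sample from a distribution on $\mathcal S$ with mean $\phi(\bar z)/\Phi(z)$. One such distribution is fixed in advance for each $z$, using Lemma 3.2.
2. With probability $\beta(z)$, choose a player $i$ uniformly and output $a_i^{(i)}$.
3. With the remaining probability, output $0$.

The range consists of all lotteries $D(z,a)$. It does not depend on $v$.

Let $m_i=\max_ov_i(o)$ and $\bar m=\frac1n\sum_im_i$. Whatever $z$ is, welfare is maximized by letting each $a_i$ be a favorite outcome of player $i$. If $\bar m>0$, define
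$$f_{ir}(o)=\frac{v_i(o)}{\bar m}+\eta\, g_{ir}(o),\qquad A(X)=\frac1k\sum_{i,r}\mathbf E_{o\sim X_{ir}}[f_{ir}(o)],\qquad Q(X)=\frac{A(X)}{\Phi(X)}.$$
When the $a_i$ are favorites,
$$\mathbf E_{y\sim D(z,a)}[v^Ty]=(1-\epsilon)\,\bar m\,Q(z).\tag{3}$$
Optimizing over the range thus amounts to maximizing $Q$ over configurations. Admissibility gives $0\le A\le n+\epsilon$, and hence $0\le Q\le2n$.

### 3.4. Exact optimization

Algorithm 1 keeps a public list $C_i\subseteq O$ of the outcomes whose values player $i$ has announced. A fractional configuration is *listed* if every $X_{ir}$ is supported on $C_i$. Anyone can evaluate $Q$ on listed fractional configurations. Ties are broken by a fixed rule.

**Algorithm 1.** Exact optimization over the perturbed range.

1. Each player $i$ announces a favorite outcome $a_i$ and its value $m_i$. Set $C_i=\{a_i\}$. If $\bar m=0$, return $a$ and the only listed configuration.
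2. Let $X$ maximize $Q$ over listed fractional configurations. Set $\lambda=Q(X)$ and $q=\lambda\nabla\Phi(\bar X)$. Define the *surplus* $s_{ir}(o)=f_{ir}(o)-q_i(o)$.
3. If some $i,r,o$ satisfy $s_{ir}(o)>\max_{C_i}s_{ir}+\delta_0$, the first such player announces one such $o$ and its value. Add $o$ to $C_i$ and go to step 2.
4. Let $\lambda_0$ be the maximum of $Q$ over listed (integral) configurations. Set $\Delta=nk\delta_0+2nk(\lambda-\lambda_0)$.
5. Each player $i$ announces, with its value, every $o\notin C_i$ such that $s_{ir}(o)\ge\max_Os_{ir}-\Delta$ for some $r$. Add these outcomes to $C_i$.
6. Return $a$ and a listed configuration $z$ that maximizes $Q$.

Steps 2 and 3 form a Frank–Wolfe type column generation. The point $X$ in step 2 maximizes the concave function $A-\lambda\Phi$ over listed fractional configurations, and the maximum is zero. The partial derivative of this function with respect to $X_{ir}(o)$ is $s_{ir}(o)/k$. Therefore
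$$X_{ir}\text{ is supported on maximizers of }s_{ir}\text{ in }C_i.\tag{4}$$

**Lemma 3.3.** *For admissible noise, step 3 adds at most $16n^3/(\delta_0^2\tau)$ outcomes in total, and Algorithm 1 returns a welfare-maximizing lottery of the range.*

*Proof.* The case $\bar m=0$ is trivial. Suppose that step 3 adds $o$ on behalf of copy $(i,r)$. Move a fraction $t=\delta_0\tau k/(2n)\le1$ of $X_{ir}$ to $o$. This changes $\bar X$ by at most $t/k$ in the seminorm $\|\cdot\|$. By (2), (4), and $\lambda\le2n$, the function $A-\lambda\Phi$ increases by at least
$$\frac{t\delta_0}{k}-\frac{nt^2}{\tau k^2}=\frac{\delta_0^2\tau}{4n}.$$
So $\lambda$ increases by at least $\delta_0^2\tau/(8n^2)$. Since $0\le\lambda\le2n$, the first claim follows.

Now consider the final $X$, $\lambda$, and $q$, and let $z^*$ maximize $Q$ over all configurations. Since $Q(z^*)\ge\lambda_0$ and $\lambda\ge\lambda_0$,
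$$-2n(\lambda-\lambda_0)\le A(z^*)-\lambda\Phi(z^*).$$
Concavity, (4), and the exit condition of step 3 give
$$A(z^*)-\lambda\Phi(z^*)\le\frac1k\sum_{i,r}\Big(s_{ir}(z^*_{ir})-\max_Os_{ir}+\delta_0\Big).$$
Combining these inequalities,
$$\sum_{i,r}\Big(\max_Os_{ir}-s_{ir}(z_{ir}^*)\Big)\le\Delta.$$
Every summand is non-negative, so every summand is at most $\Delta$. Thus $z^*$ is listed after step 5, and (3) completes the proof. ∎

### 3.5. Smoothed analysis

It remains to bound the number of announcements in step 5. We first relate $\Delta$ to the number of *split* copies, meaning those for which the final $X_{ir}$ is not a point mass.

**Lemma 3.4.** *If at most $\alpha k$ copies are split, then $\Delta\le\eta$.*

*Proof.* Let $F$ be the number of split copies. If $F=0$, then $\lambda_0=\lambda$ and $\Delta=\eta/2$. Otherwise, sample $z_{ir}\sim X_{ir}$ independently. For each $p$, the quantity $\langle p,\bar z-\bar X\rangle$ is a sum of $F$ independent centered variables, each confined to an interval of length $1/k$. Hoeffding's inequality and a union bound give
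$$\Pr[\|\bar z-\bar X\|>t]\le2|\mathcal P|e^{-2k^2t^2/F}.$$
Integrating yields $\mathbf E\|\bar z-\bar X\|^2\le FL/(2k^2)$. By (2),
$$\mathbf E\,\Phi(z)\le\Phi(X)+\frac{FL}{4\tau k^2}.$$
Every sampled $z$ is listed at step 4, so $A(z)\le\lambda_0\Phi(z)$. Also $\mathbf E A(z)=A(X)=\lambda\Phi(X)$. Using $\Phi(X)\ge1$ and $\lambda_0\le2n$, we obtain $\lambda-\lambda_0\le nFL/(2\tau k^2)$. Hence
$$\Delta\le\frac\eta2+\frac{n^2FL}{\tau k}\le\eta.\qquad∎$$

The final prices $q$ depend on the noise, so Lemma 2.2 does not apply to them directly. We use a net of price vectors. The important point is that the size of the net does not depend on the number $k$ of copies.

**Lemma 3.5.** *Fix $v$. With probability at least $1-2e^{-\ell}$, either the noise is inadmissible or step 5 announces at most $8nk\lceil B+nk\rceil$ outcomes.*

*Proof.* Assume $\bar m>0$. Let $\mathcal Q$ consist of the vectors $\frac{2n}{U}(p^1+\dots+p^U)$ with $p^1,\dots,p^U\in\mathcal P\cup\{0\}$. Then $|\mathcal Q|\le e^{UL}$.

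Every $q\in2n\cdot\mathrm{conv}(\mathcal P\cup\{0\})$ is within $\delta$, in every entry, of some $q'\in\mathcal Q$. To see this, sample $p^1,\dots,p^U$ independently from a distribution with mean $q/(2n)$. By Hoeffding's inequality, some entry deviates by more than $\delta$ with probability at most $2n2^\ell e^{-U\delta^2/(2n^2)}<1$.

Fix $q'\in\mathcal Q$, and consider the functions $f_{ir}-q_i'$, which are independent across copies. Call a copy *nearly tied* if two outcomes are within $3\delta$ of the maximum of its function. By Lemma 2.2 this has probability at most $3\delta/\eta$. The expected number of nearly tied copies is therefore at most $\alpha k/2$. By the Chernoff bound, their number exceeds $\alpha k$ with probability at most $e^{-\alpha k/6}\le e^{-B}$.

Call a copy *crowded* if more than $m=8\lceil B+nk\rceil$ outcomes are within $2\eta$ of the maximum of its function. By Lemma 2.2, some copy is crowded with probability at most
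$$nk(1-e^{-2})^m\le nk\,e^{-m/8}\le e^{-B}.$$

Take a union bound over $\mathcal Q$. With probability at least $1-2e^{-\ell}$, every $q'\in\mathcal Q$ has at most $\alpha k$ nearly tied copies and no crowded copy. Suppose that this holds and that the noise is admissible, and choose $q'$ within $\delta$ of the final $q$.

By (4) and the exit condition of step 3, a split copy has two outcomes whose surplus is within $\delta_0$ of the maximum. Since $\delta_0+2\delta\le3\delta$, this copy is nearly tied for $q'$. So at most $\alpha k$ copies are split, and Lemma 3.4 gives $\Delta\le\eta$. An outcome announced in step 5 for copy $(i,r)$ is then within $\eta+2\delta\le2\eta$ of the maximum of $f_{ir}-q'_i$. There are at most $m$ such outcomes for each copy. ∎

### 3.6. The mechanism

*Proof of Theorem 3.1.* Draw the noise. If it is inadmissible, output $0$ and charge nothing. Otherwise run Algorithm 1 to obtain $D(z,a)$. An announcement that repeats an outcome, or whose value lies outside $[0,m_i]$, is treated as silence. The algorithm therefore terminates and returns a member of the range however the players behave.

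For each $i$, run Algorithm 1 again with the same noise, with the mechanism playing the role of $i$ using the zero valuation. Let $W_{-i}$ be the resulting expected welfare. Charge player $i$
$$W_{-i}-\sum_{i'\ne i}\mathbf E_{y\sim D(z,a)}[v_{i'}(y)].$$
The term for $i'$ equals
$$\frac{1-\epsilon}{k\Phi(z)}\sum_rv_{i'}(z_{i'r})+\frac{\beta(z)}{n}v_{i'}(a_{i'}),$$
so it can be computed from the values that $i'$ announced. Finally, sample the output from $D(z,a)$ with fresh coins.

For (a), fix admissible noise and suppose that all players other than $i$ are honest. Whatever $i$ does, its expected payoff is the true expected welfare of some lottery in the range, minus $W_{-i}$. It cannot influence $W_{-i}$, and by Lemma 3.3 honest play produces the best lottery in the range. Since $W_{-i}$ is the maximum welfare of the other players over the same range, both the payment and the honest expected payoff are non-negative.

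For (b), consider the configuration that assigns the same optimal outcome to every copy. By (1), its load is at most $w+\epsilon$. For admissible noise the welfare is thus at least $(1-\epsilon)\mathrm{OPT}(v)/(w+\epsilon)$. Overall it is at least $(1-\epsilon)^3\mathrm{OPT}(v)/w$.

For (c), no run makes more than $n2^\ell$ announcements. The exceptional event in Lemma 3.5 therefore contributes at most $2n$ to the expected number of announcements in a run. Outside that event, Lemmas 3.3 and 3.5 give a polynomial bound. Each announcement takes one value and $O(\ell+n)$ bits, and there are $n+1$ runs. ∎

## 4. The main result

We now construct a small cover from a protocol. In sections 4.1 and 4.2, fix $1\le\rho\le n$ and $0<\epsilon<1$. Let
$$\mathcal N=\{v:\mathrm{OPT}(v)\le1\},\qquad R=\lceil20n/\epsilon\rceil.$$
The set $\mathcal N$ is convex.

### 4.1. Covers and shattering

A *target* is a pair $(o,\omega)$ with $o\in O$, $\omega\in\{0,1/R,\dots,1\}^n$, and
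$$\sum_i\omega_i\ge(1+\epsilon/2)\rho.$$
The number $M$ of targets is at most $2^\ell(R+1)^n$. Player $i$ *meets* the target under $v$ if $v_i(o)\ge\omega_i$, and *misses* it otherwise. Under any $v\in\mathcal N$, every target is missed by some player.

A set $H\subseteq\mathcal N$ *shatters* a set of targets if, for every assignment of these targets to players, there is $v\in H$ under which each target is met by its assigned player. The empty set is shattered exactly when $H$ is non-empty.

**Lemma 4.1.** *If every set of targets shattered by $\mathcal N$ has size at most $K$, then there is a $(1+\epsilon)\rho$-cover $\mathcal P$ with*
$$\ln|\mathcal P|\le nK\ln(M+1)\ln(nM+1).$$

*Proof.* Order the targets as $t_1,\dots,t_M$. Let $S_j(H)$ be the number of subsets of $\{t_j,\dots,t_M\}$ shattered by $H$. Then $S_1(\mathcal N)\le(M+1)^K$.

Given $v\in\mathcal N$, we construct a map $\psi:[M]\to[n]$ such that $\psi(j)$ misses $t_j$ under $v$. Begin with $H=\mathcal N$. At step $j$, let $H_i$ be the set of instances in $H$ under which $i$ meets $t_j$. Let $i^*$ be the first player minimizing $S_{j+1}(H_i)$.

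- If $i^*$ misses $t_j$ under $v$, set $\psi(j)=i^*$.
- Otherwise call the step a *surprise*. Let $\psi(j)$ be the first player who misses $t_j$ under $v$, and replace $H$ by $H_{i^*}$.

The instance $v$ always remains in $H$.

We bound the number of surprises. At the start of step $j$, let $a=S_{j+1}(H)$, and let $b$ count the subsets of $\{t_{j+1},\dots,t_M\}$ shattered by all of $H_1,\dots,H_n$. These are exactly the subsets whose union with $\{t_j\}$ is shattered by $H$. Hence $S_j(H)=a+b$, while
$$\sum_iS_{j+1}(H_i)\le(n-1)a+b\le(n-1)S_j(H).$$
A surprise therefore multiplies the potential $S_j(H)$ by at most $1-1/n$. Other steps do not increase it, and it is always at least 1. So there are at most $nK\ln(M+1)$ surprises.

The map $\psi$ can be reconstructed from the pairs $(j,\psi(j))$ at the surprises. Consequently at most $(nM+1)^{nK\ln(M+1)}$ maps arise. For each of them, let $p_i^\psi(o)$ be the supremum of $v_i(o)$ over the instances that produce $\psi$. These price systems cover $\mathcal N$.

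Suppose that $\sum_ip_i^\psi(o)>(1+\epsilon)\rho$ for some $\psi$ and $o$. Let $\omega_i$ be the largest multiple of $1/R$ strictly below $p_i^\psi(o)$, or 0 if $p_i^\psi(o)=0$. Since $n/R\le\epsilon/2$, the pair $(o,\omega)$ is a target $t_j$. Each player meets $t_j$ under some instance that produces $\psi$. For the player $\psi(j)$ this is a contradiction. ∎

### 4.2. Shattering forces communication

A shattered set resembles an instance of set disjointness, with one difficulty. The valuation of a player in a shattering instance depends on the whole assignment of targets, and not only on that player's share of it. We handle this by letting the players use slightly different *fractional* assignments.

**Lemma 4.2.** *If there is a $\rho$-approximate protocol of cost $c$, then every set of targets shattered by $\mathcal N$ has size at most $c\cdot\mathrm{poly}(n,\ell,1/\epsilon)$.*

*Proof.* All instances in this proof satisfy $v_i(o)\le1$ for all $i$ and $o$, so their optimum is at most $n$.

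*Step 1: a test.* Run the protocol, and have each player announce its value for the output, rounded down to a multiple of $1/R$. Repeat this $\lceil60n/\epsilon\rceil$ times. Accept if the announced values ever sum to more than $1+\epsilon/8$. The test uses $c'=c\cdot\mathrm{poly}(n,1/\epsilon)$ bits.

If $\mathrm{OPT}\le1+\epsilon/8$, the test always rejects. If $\mathrm{OPT}\ge(1+\epsilon/3)\rho$, the instance is normalized, and each run has expected welfare at least $1+\epsilon/3$. The welfare of a run then exceeds $1+\epsilon/4$ with probability at least $\epsilon/(12n)$. Rounding loses at most $\epsilon/20$, so the test accepts with probability at least $1-e^{-5}>0.99$.

*Step 2: a distribution on instances.* Suppose that $\mathcal N$ shatters the $K\ge1$ targets $(o_j,\omega_j)$, $j\in[K]$. For each $\sigma\in[n]^K$, choose $v^\sigma\in\mathcal N$ under which player $\sigma_j$ meets target $j$ for every $j$. For a tuple $a=(a_1,\dots,a_K)$ of distributions on $[n]$, set
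$$v[a]=\mathbf E[v^\sigma],\qquad\text{where }\sigma_j\sim a_j\text{ independently.}$$
The map $a\mapsto v[a]$ is affine in each $a_j$ and takes values in $\mathcal N$. Moreover,
$$v[a]_i(o_j)\ge a_j(i)\,\omega_{j,i}.\tag{5}$$

Let $q=\ell+n+7$, $Y=\lceil16n\sqrt q/\epsilon\rceil$, and $J=RY$. Let $u$ be the uniform distribution on $[n]$ and $e_h$ the point mass at $h$. Define
$$\gamma(h,s)=u+\frac sJ(e_h-u).$$
This is a probability distribution for $-Y\le s\le J$, because $Y/J\le1/n$.

A *label* is a triple $(i,h,s)$ with $i,h\in[n]$ and $s\in\{0,\dots,J-Y-1\}$. There are at most $n^2J$ labels. For each $j\in[K]$, independently draw a uniform label $\Lambda_j=(i_j,h_j,s_j)$ and a uniform $\xi_j\in\{-1,0,1\}$. Player $i$ forms the tuple $a^i$ given by
$$a^i_j=\begin{cases}\gamma(h_j,s_j+\xi_j)&\text{if }i=i_j,\\ \gamma(h_j,s_j)&\text{otherwise,}\end{cases}$$
and uses the coefficients of $v[a^i]$ on $D_i$ as its input.

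Condition on any labels and on any value of the set $\{j:\xi_j=0\}$. We claim that the test rejects with probability at least $0.99$. Put $a^0_j=\gamma(h_j,s_j)$, and fix $i$ and $o$. For every $j$ with $i_j=i$ and $\xi_j\ne0$, replace $a^0_j$ by $\gamma(h_j,s_j+Y\zeta_j)$, where $\zeta_j\in[-1,1]$. The resulting value $v[\cdot]_i(o)$ is a multilinear function $F(\zeta)\in[0,1]$. We have $F(0)=v[a^0]_i(o)$, and the player's actual value for $o$ is $F(\xi/Y)$.

By Lemma 2.3, these two numbers differ by more than $\epsilon/(8n)$ with probability at most $2^{-q}$. There are at most $n2^\ell$ pairs $(i,o)$, and $v[a^0]\in\mathcal N$. So with probability at least $0.99$ the optimum is at most $1+\epsilon/8$, which proves the claim.

*Step 3: a coordinate about which little is revealed.* Let $Z$ consist of the messages and public coins of the test. The $\xi_j$ are independent given $\Lambda$, so
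$$\sum_jI(\xi_j;Z\mid\Lambda)\le I(\xi;Z\mid\Lambda)\le c'.$$
Fix $j$ with $I(\xi_j;Z\mid\Lambda)\le c'/K$, and let $Z'=(Z,\Lambda_{-j})$. For every label $e$,
$$I(\xi_j;Z'\mid\Lambda_j=e)\le n^2Jc'/K.\tag{6}$$

For distributions $b^1,\dots,b^n$ on $[n]$, let $\mu[b^1,\dots,b^n]$ be the law of $Z'$ when each player $i$ uses $a^i_j=b^i$ and all other coordinates are generated as above. Given $\Lambda_{-j}$, each remaining $\xi_{j'}$ is used by only one player and acts as a private coin. The rectangle property of protocols therefore gives a factorization
$$\mu[b^1,\dots,b^n](z)=\prod_i\pi_i(z,b^i)\tag{7}$$
with non-negative factors. Here densities are taken with respect to the law of the public coins and $\Lambda_{-j}$, times counting measure on message sequences.

Write $\mu_{h,s}$ for the law in which every player uses $\gamma(h,s)$. Write $\mu_{h,s}^{i}$ for the law in which player $i$ uses $\gamma(h,s+1)$ instead. These are the laws of $Z'$ given $\Lambda_j=(i,h,s)$ and $\xi_j=0$ or $1$, respectively. By (6), each has relative entropy at most $3n^2Jc'/K$ from the law of $Z'$ given only $\Lambda_j=(i,h,s)$. Pinsker's inequality and the triangle inequality give
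$$d_{\mathrm{TV}}(\mu_{h,s},\mu^i_{h,s})\le\theta:=3n\sqrt{Jc'/K}.\tag{8}$$

*Step 4: moving the players apart.* Let $\mu_0=\mu[u,\dots,u]$, and let $\mu_*$ be the law in which each player $i$ uses $\gamma(i,J-Y)$. By Step 2, the test rejects under $\mu_0$ with probability at least $0.99$. Under $\mu_*$, inequality (5) shows that the welfare of $o_j$ is always at least
$$(1-1/R)(1+\epsilon/2)\rho\ge(1+\epsilon/3)\rho.$$
So the test rejects under $\mu_*$ with probability at most $0.01$.

Let $\kappa=1/(2nJ)$. Call $z$ *bad* for the label $(i,h,s)$ if
$$\pi_i(z,\gamma(h,s+1))<(1-\kappa)\,\pi_i(z,\gamma(h,s)).$$
Assign each $z$ that is bad for some label to one such label with $s$ as small as possible. Let $E$ be the set assigned to $(i,h,s)$. For $z\in E$, the minimality of $s$ and (7) imply
$$\mu_{h,s}(z)\ge(1-\kappa)^{nJ}\mu_0(z)\ge\mu_0(z)/2.$$
Also $\mu_{h,s}^i(z)\le(1-\kappa)\mu_{h,s}(z)$ on $E$. By (8), $\mu_{h,s}(E)\le\theta/\kappa$, and so $\mu_0(E)\le2\theta/\kappa$. Summing over labels, the bad values of $z$ have total $\mu_0$-probability at most $4n^3J^2\theta$.

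If $z$ is bad for no label, then (7) gives $\mu_*(z)\ge(1-\kappa)^{nJ}\mu_0(z)\ge\mu_0(z)/2$. Comparing rejection probabilities,
$$0.01\ge\tfrac12\,(0.99-4n^3J^2\theta).$$
Substituting the value of $\theta$ yields $K\le160\,n^8J^5c'$. ∎

### 4.3. Putting it all together

**Theorem 4.3 (main result).** *Consider a binary packing problem with private coordinates, $n\ge 2$ players, and at most $2^\ell$ maximal solutions. Suppose that it has a randomized $\rho$-approximate protocol of cost $c$. For every $0<\epsilon<1$ it has a mechanism with the following properties:*

(a) *it is truthful in expectation and individually rational in expectation, and its payments are non-negative;*

(b) *its expected welfare is at least $(1-\epsilon)\mathrm{OPT}(v)/\rho$ for every $v\in\mathbb R_+^d$;*

(c) *for every $v\in\mathbb R_+^d$, the expected number of bits and values sent is $\mathrm{poly}(c,n,\ell,1/\epsilon)$.*

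*The polynomial is the same for all problems.*

*Proof.* If $\rho>n$, the single price system with all prices equal to 1 is a $\rho$-cover. Otherwise Lemmas 4.1 and 4.2 give a $(1+\epsilon)\rho$-cover. Since $\log_2 M\le\ell+n\log_2(R+1)$ whenever $M\ge1$, the logarithm of its size is $\mathrm{poly}(c,n,\ell,1/\epsilon)$. Theorem 3.1 now gives (a), (c), and expected welfare at least $(1-4\epsilon)\mathrm{OPT}(v)/\rho$. Replace $\epsilon$ by $\epsilon/4$. ∎

The protocol is used only to prove that a small cover exists. The mechanism never runs it.

### 4.4. Examples

*Combinatorial auctions.* For general monotone valuations and arbitrary supplies, Example 2.1 shows that truthful-in-expectation mechanisms and general protocols have the same tradeoff between communication and approximation. This holds up to polynomial overhead and a factor $1+\epsilon$, at every communication budget. It remains true under any side constraints that are preserved when bundles shrink, such as conflicts between bidders or a limit on the number of winners.

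*Quantities under arbitrary constraints.* Suppose that each player has a non-decreasing valuation for a quantity in $\{0,\dots,m\}$, and that the feasible quantity vectors form any downward-closed set. On a normalized instance, each player can announce the least quantity needed to reach each multiple of $\epsilon/n$ in value. This determines a $(1-\epsilon)$-optimal solution. Hence there is a truthful-in-expectation approximation scheme with expected communication $\mathrm{poly}(n,\log m,1/\epsilon)$.

*Excludable decisions.* Suppose that one of $2^\ell$ decisions is to be made. Each player has an arbitrary non-negative valuation for a publicly specified aspect of the decision, and can be excluded from its benefits. Taking a coordinate for each player and each possible state of its aspect gives a packing problem with private coordinates.

## 5. Extensions

### 5.1. Shared coordinates

The model of [11] also allows coordinates that all players value, such as public projects. Suppose that there are $d_0\ge 1$ such coordinates in addition to the private ones. The coefficient of a shared coordinate is the sum of the players' non-negative values for it.

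**Theorem 5.1.** *Theorem 4.3 holds with $d_0$ shared coordinates, with expected communication $\mathrm{poly}(c,n,\ell,d_0,1/\epsilon)$. Here a player's value for a shared coordinate counts as one value.*

*Proof.* Assume $\epsilon\le1/2$. Give the shared coordinates to a new player 0. This yields a problem with private coordinates and $n+1$ players, which has the following protocol. Player 0 announces its coefficients rounded down to multiples of $\epsilon/d_0$. Player 1 adopts them as its values for the shared coordinates, and the other players use zero. The resulting $n$-player instance has optimum between $1/2$ and $2n+2$, so it can be normalized with $O(n\log n)$ bits. The players then run the given protocol. This achieves ratio $\rho/(1-\epsilon)$.

Apply Theorem 4.3 to the new problem. To use the resulting allocation rule, ask each real player for its $d_0$ shared values, and let the mechanism play the role of player 0 with their sums. In the run that computes $W_{-i}$, omit both the private and the shared values of $i$. The mean of the chosen lottery is public, so each player's value for it can still be computed from that player's announcements. The proof of Theorem 3.1(a) now applies unchanged. Rescale $\epsilon$. ∎

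### 5.2. Beyond one good: Multi-unit auctions

Consider $n\ge2$ bidders and a fixed number $T$ of types of goods, with $m$ units of each. Each bidder has an arbitrary monotone valuation on $\{0,\dots,m\}^T$ that vanishes at zero. Efficient communication means polynomial in $n$ and $\log m$. The case $T=1$ is the problem solved in [9] and [11, section 5.4]. Krysta, Telelis, and Ventre [15] study fixed $T$, mainly for multi-minded and submodular bidders.

The configuration linear program is a weak relaxation here. Suppose that there are $T$ bidders, and bidder $i$ wants all units of good $i$ and one unit of every other good. Only one bidder can be served, but each can be served fractionally to extent $m/(m+T-1)$. The integrality gap thus approaches at least $T$. We show that the optimal ratio is about $\sqrt T$.

**Theorem 5.2.** *Fix $T\ge1$, and let $t$ be the positive integer with $t(t-1)\le T<t(t+1)$.*

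(a) *For every $\epsilon>0$, there is a truthful-in-expectation mechanism with expected welfare at least $(1-\epsilon)\mathrm{OPT}/t$ that sends $\mathrm{poly}(n,\log m,1/\epsilon)$ bits and values in expectation.*

(b) *If $n\ge t\ge2$, then for every fixed $\epsilon>0$, every $(1-\epsilon)t$-approximate protocol has cost $\Omega(m)$, whether or not it is truthful.*

We need a multigraph form of a special case of a partition theorem of Bollobás and Scott [5].

**Lemma 5.3.** *The vertices of a loopless multigraph with fewer than $t(t+1)$ edges can be partitioned into $t$ classes, each spanning at most one edge.*

*Proof.* We use induction on $t$, the case $t=1$ being trivial. Choose a partition into $t$ classes that minimizes the number of edges inside classes. A vertex with $j$ edges inside its class has at least $j$ edges to every class, and so has degree at least $tj$.

Suppose that some class spans two or more edges. Either one of its vertices has two edges inside the class, or the edges inside the class form a matching. In the second case, take one endpoint from each of two of these edges. In both cases we obtain a set of one or two vertices that spans no edge and touches at least $2t$ edges. Make this set a class. Fewer than $(t-1)t$ edges remain among the other vertices, and induction applies. ∎

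*Proof of Theorem 5.2.* For (a), we have $\ell=O(nT\log(m+1))$, so by Theorem 4.3 and Example 2.1 it suffices to give a protocol. Let $\Gamma$ be the set of integers in $[0,m]$ of the form $jh$ or $m-jh$, where $0\le j\le2n^2$ and $h\le m$ is a power of two. Then $|\Gamma|=O(n^2\log(m+1))$.

Fix an optimal allocation. Form a multigraph on the bidders with one edge for each good, joining its two largest holders. By Lemma 5.3, some set $W$ of bidders has welfare at least $\mathrm{OPT}/t$ and spans at most one edge. Let $g^*$ be the good of that edge, or any good if $W$ spans no edge. Discard the bidders outside $W$.

We claim that the holdings of each good $g\ne g^*$ can be increased to elements of $\Gamma$ without exceeding the supply. Let $y$ be the second-largest original holding of $g$. One of the two largest holders was discarded, so at least $y$ units are free. Let $h$ be the largest power of two that is at most $\max\{1,y/n\}$.

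For each bidder in $W$ other than the original largest holder of $g$, round its holding up to a multiple of $h$. Each such holding grows by at most $h-1\le y/n$, so the free units suffice. Each becomes at most $2nh$, because $y<2nh$. If the original largest holder is in $W$, give it all remaining units. Every holding of $g$ now lies in $\Gamma$, which proves the claim.

The protocol is as follows. Each bidder considers every choice of $g^*$, every vector in $\Gamma^{T-1}$ for the other goods, and every level in $[0,2n]$ that is a multiple of $\epsilon/(nt)$. For each of these, it announces the least quantity of $g^*$ that reaches the level, if there is one. The output is a feasible selection of announced bundles, at most one per bidder, with the largest total level. By the claim, on a normalized instance its welfare is at least
$$\frac{\mathrm{OPT}}t-\frac\epsilon t\ge(1-\epsilon)\frac{\mathrm{OPT}}t.$$
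The cost is polynomial for fixed $T$. Theorem 4.3 gives (a) after rescaling $\epsilon$.

For (b), use $t$ bidders and $t(t-1)$ goods, indexed by the ordered pairs $(i,j)$ of distinct bidders. For $s\in[m]$, let the bundle $B_i(s)$ contain $s$ units of good $(i,j)$ and $m-s$ units of good $(j,i)$, for every $j\ne i$. Two bundles $B_i(s)$ and $B_j(s')$ with $i\neq j$ fit together exactly when $s=s'$. All of $B_1(s),\dots,B_t(s)$ fit together.

Given $A_i\subseteq[m]$, let bidder $i$ have value 1 for bundles containing some $B_i(s)$ with $s\in A_i$, and value 0 otherwise. If the sets $A_i$ are pairwise disjoint, the optimum is at most 1. If they share an element, the optimum is $t$. In that case a $(1-\epsilon)t$-approximate protocol satisfies at least two bidders with probability at least $\epsilon/t$, and the bidders can detect this with $t$ further bits. A constant number of repetitions therefore distinguishes the two cases with error at most $1/10$. This is the $t$-party promise disjointness problem, whose randomized communication complexity is $\Omega(m/t^2)$ [3]. ∎
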